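# What ε-telescoping selects: sharp thresholds and a re-entrant phase transition for the Smooth Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Smooth Information Criterion (SIC) replaces the $L_0$ term of BIC by a differentiable function. It is optimized by ε-telescoping, which removes the smoothing gradually. The problem is not convex, and it has remained open which variables this procedure selects. We determine the selection thresholds, with exact constants, in the linear model with $n$ observations and $d$ independent Gaussian covariates, when $d$ is any power of $n$ and the telescoping uses reweighted ridge steps. With the default penalty $\log n$ and fixed coefficients, the true model is recovered below $d\approx\sqrt n$. It is lost between $\sqrt n$ and $\gamma_* n$, where $\gamma_*\approx3.43$, and it is recovered again from $\gamma_* n$ up to almost $n^2$. In this last range the exact minimizer of BIC is inconsistent, so the algorithm outperforms the criterion it was designed to optimize. With an explicit change of penalty, it attains the information-theoretic limit of support recovery, including the constant, whenever $d$ and $n$ are of different polynomial orders. The proof decouples the whole path of the algorithm into $d$ scalar recursions.

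## 1 Introduction

Information criteria such as BIC (Schwarz, 1978) select variables without cross-validation, but they require a search over subsets. O'Neill and Burke (2023) proposed to avoid this search by replacing each indicator $\mathbf 1\{\beta_j\neq0\}$ with $\beta_j^2/(\beta_j^2+\varepsilon^2)$. Their ε-telescoping algorithm follows a local optimum while $\varepsilon$ decreases geometrically. The approach is attractive when cross-validation is impractical, which led Kioye et al. (2024) to adopt it for the Poisson log-normal model.

Its theoretical basis is incomplete. Kioye et al. (2024) study the penalty in the Gaussian linear model with known variance, and they leave open what guarantees selection as $\varepsilon\to0$. McInerney (2026) finds by simulation that the output usually agrees with exhaustive BIC in low dimension, and anticipates that the method may need changes when $d\ge n$. Results on the global optimum cannot settle these questions, because the algorithm need not reach it.

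In this paper we analyze the iterates themselves. The fate of a variable is decided at an intermediate scale of $\varepsilon$, by whether a debiased ridge statistic crosses an explicit barrier. Smaller values of $\varepsilon$ lock in the decision. In low dimension the lowest point of the barrier is exactly the BIC threshold. When $d/n$ is not small, the irrelevant variables jointly act as a ridge fit, which absorbs part of the residual and raises the barrier. Beyond $d\approx3.43\,n$ this effect outweighs the number of candidates, and false selections disappear. Adding pure noise covariates can therefore turn an inconsistent selection into a consistent one.

Section 2 recalls the procedure and earlier work. Section 3 states the selection results, and Section 4 presents the decoupling theorem on which they rest. All proofs are in Appendix A.

## 2 Smooth Information Criterion in the linear model

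### 2.1 Model formulation

We observe
$$y=X\beta^*+\eta, \tag{1}$$
where $X$ is $n\times d$ with columns $x_j$ and independent $N(0,1/n)$ entries, and $\eta\sim N(0,I_n)$ is independent of $X$. The support of $\beta^*$ is $S$, and $s=|S|$. Coefficients are thus measured in standard errors: with unit-variance covariates and known noise variance $\sigma^2$, a coefficient $b$ corresponds to $\beta_j^*=\sqrt n\,b/\sigma$. The criterion is
$$\|y-X\beta\|^2+\lambda\sum_{j=1}^d\frac{\beta_j^2}{\beta_j^2+\varepsilon^2}, \tag{2}$$
and BIC corresponds to $\lambda=\log n$ and $\varepsilon\to0$. We write
$$\gamma=d/n,\qquad \Gamma=\max(1,\gamma),\qquad w(u)=(1+u^2)^{-2}.$$

### 2.2 Parameters estimation

The stationary points of (2) satisfy $x_j^\top(y-X\beta)=\lambda\varepsilon^{-2}w(\beta_j/\varepsilon)\beta_j$. Freezing the weights gives the usual local quadratic, or majorization-minimization, step (Fan and Li, 2001; Hunter and Li, 2005). We take $L$ such steps for each value of $\varepsilon$.

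**Algorithm 1 (ε-telescoping).** Fix $r\in(0,1)$ and an integer $L\geq1$. Put $\varepsilon_k=\varepsilon_1r^{\lfloor(k-1)/L\rfloor}$, $a_k=\lambda/\varepsilon_k^2$ and $\beta^0=0$. For $k=1,\dots,T$, compute
$$\beta^k=\Big(X^\top X+a_k\operatorname{diag}\big(w(\beta_j^{k-1}/\varepsilon_k)\big)\Big)^{-1}X^\top y. \tag{3}$$
Return $\widehat S=\{j:|\beta_j^T|>\varepsilon_T\}$.

For large $\varepsilon_1$, the first iterate is close to the minimum-norm least squares estimate. We set $\theta_k=\varepsilon_{k-1}/\varepsilon_k$, with $\theta_1=1$.

### 2.3 Selection guarantees in earlier work

**Smooth approximations of the $L_0$-norm.** Telescoping is a form of graduated non-convexity (Blake and Zisserman, 1987). Mohimani et al. (2010) prove convergence of a related scheme for sparse linear systems under restricted isometry conditions. Su et al. (2018) obtain an oracle property for a local optimum of another smoothed criterion. For the adaptive ridge, which uses different weights, Frommlet and Nuel (2016) analyze the scalar recursion of an orthogonal design, and Dai et al. (2018) prove an oracle property with $d<n$. These works do not give sharp selection thresholds in high dimension.

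**Support recovery.** BIC is consistent for $d=O(n^\alpha)$ with $\alpha<1/2$, and a heavier penalty is the usual remedy beyond that range (Chen and Chen, 2008). Nonconvex penalties with a kink at zero are treated by Wang et al. (2014) and Loh and Wainwright (2017). For independent Gaussian covariates, the optimal signal threshold is attained by purpose-built two-stage procedures (Ndaoud and Tsybakov, 2020; Roy et al., 2022).

**Exact analysis of iterations.** Kaushik et al. (2024) find the empirical distribution of reweighted least squares iterates when each step uses fresh data. Here the data are reused, the number of steps diverges, and selection depends on the most extreme coordinates. We build on the leave-one-out method (El Karoui et al., 2013; Bao et al., 2023). The implicit ridge effect of many irrelevant covariates is known for prediction (Kobak et al., 2020).

## 3 Variable selection with ε-telescoping

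### 3.1 Formulations and interpretations

#### 3.1.1 A single coordinate

For $\rho>0$, define
$$\Psi_\rho(u)=\frac{u\,(\rho+w(u))}{\sqrt\rho},\qquad H(\rho)=\max_{0\le u\le1}\Psi_\rho(u). \tag{4}$$
Here $u$ stands for $|\beta_j|/\varepsilon$, and $\rho$ for the ratio of the curvature of the loss to that of the penalty at zero. The next lemma shows that $H$ is the barrier a coordinate must cross.

**Lemma 3.1.** *For each $\delta\in(0,1/2)$ there is $r_0\in[1/2,1)$ such that the following holds for $r\in(r_0,1)$. Let $\rho_k>0$ satisfy $1\le\rho_{k-1}/\rho_k\le\theta_k^2$. Let $u_0=0$, $u_k\ge0$, and*
$$h_k=u_k\big(\rho_k+w(\theta_ku_{k-1})\big)/\sqrt{\rho_k}.$$

*(a) If $h_k\le(1-\delta)H(\rho_k)$ for all $k$, then $u_k\le1$ for all $k$.*

*(b) Let $\rho_*\le1/4$ and $2\rho_T<\rho_*<\rho_1$. If $h_k\ge(1+\delta)H(\rho_*)$ whenever $\rho_k\le\rho_*$, then $u_T\ge\sqrt{\rho_*/\rho_T}>1$.*

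One has $\min H=H(1/4)=1$. If $X^\top X=I$, then (3) has the form above with $\rho_k=1/a_k$ and $h_k=|x_j^\top y|/\sqrt\lambda$. This gives a first consequence.

**Corollary 3.1.1 (Orthonormal design).** *Suppose $X^\top X=I$, $a_1<4$, $a_T>8$ and $r>r_0(\delta)$. For every $y$, variable $j$ is selected if $|x_j^\top y|\ge(1+\delta)\sqrt\lambda$, and discarded if $|x_j^\top y|\le(1-\delta)\sqrt\lambda$.*

Slow telescoping therefore reproduces exact $L_0$ selection in this case.

#### 3.1.2 Selection thresholds

For $a>0$, let $q=q(a)$ be the unique solution in $(0,1/\Gamma)$ of
$$aq=(1-q)(1-\gamma q),\qquad\text{and put}\quad \rho=\frac q{1-q},\quad \kappa=1-\gamma q=a\rho. \tag{5}$$
Asymptotically, $q$ is the number of degrees of freedom per variable of a ridge fit with parameter $a$. As $a$ increases, $q$ and $\rho$ decrease and $\kappa$ increases. Hence $\rho(a_k)$ satisfies the hypothesis of Lemma 3.1. Since $1/q=a+1+\gamma-\gamma q$,
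$$a+\Gamma\le1/q\le a+2\Gamma. \tag{6}$$
The thresholds for relevant and irrelevant variables are given by
$$\vartheta(\gamma)^2=\min_{0<q<1/\Gamma}\frac{H(\rho)^2}{1-\gamma q},\qquad \tau(\gamma)^2=\min_{0<q<1/\Gamma}H(\rho)^2\,\frac{1-\gamma q^2}{1-\gamma q}. \tag{7}$$

**Lemma 3.2.** *Both minima are attained at points with $q\le1/5$ and $a\asymp\Gamma$. Moreover $1<\tau\le\vartheta\le\frac{\sqrt5}2\tau$ and $\tau^2\asymp\Gamma$, with absolute constants. The function $\tau$ is continuous and strictly increasing. Both $\tau^2$ and $\vartheta^2$ tend to $1$ as $\gamma\to0$, and both are equivalent to $27\gamma/64$ as $\gamma\to\infty$.*

Let $\gamma_*$ be the solution of $\tau(\gamma)^2=2$. Solving (7) for $\gamma$ gives
$$\gamma_*=\max_{q\le1/5,\ H^2<2}\ \frac{2-H(\rho)^2}{q\,(2-qH(\rho)^2)}.$$
For $\rho\le1/4$ one can write $\rho=(3v-1)/(1+v)^3$ and $H^2=16v^3/\{(1+v)^3(3v-1)\}$ with $v\in(1/3,1]$. Numerically, the maximum is near $v=0.484$, and $\gamma_*\approx3.43$.

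### 3.2 Sharp selection theorem

We let $n\to\infty$ under the following assumptions.

- **(A1)** $d\sim\gamma_0n^\alpha$, with $\alpha,\gamma_0>0$ and $(\alpha,\gamma_0)\ne(1,1)$. Also $s\le n^\omega$ for some $0<\omega<\min(1/2,\alpha)$.
- **(A2)** The limit $\Lambda=\lim\tau(\gamma)^2\lambda/(2\log d)$ exists in $(0,\infty]$, and $\alpha(1-\Lambda)<1/2$.
- **(A3)** $\|\beta^*\|_\infty\le\varepsilon_1\le n^{C}$ and $\varepsilon_T\ge n^{-C}$ for some $C$. Also $a_1/\Gamma\to0$ and $a_T/\Gamma\to\infty$.

Assumption (A2) always holds for $\lambda=\log n$. Assumption (A3) says that the telescoping starts high enough and ends low enough. It implies $T=O(\log n)$.

**Theorem 3.3.** *Assume (A1)–(A3) and let $\delta_0>0$. There is $r_0<1$, depending only on $\delta_0$, $\alpha$ and $\Lambda$, such that for every fixed $r\in(r_0,1)$ and $L\ge1$ the following statements hold together with probability tending to one.*

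*(i) If $\Lambda>1$, then $\widehat S\subseteq S$.*

*(ii) If $\Lambda<1$, then $d^{\,1-\Lambda-\delta_0}\le|\widehat S\setminus S|\le d^{\,1-\Lambda+\delta_0}$.*

*(iii) Every $j\in S$ with $|\beta_j^*|\ge(1+\delta_0)\vartheta(\gamma)\sqrt\lambda+2\sqrt{\log s}$ is selected.*

*(iv) No $j\in S$ with $|\beta_j^*|\le(1-\delta_0)\vartheta(\gamma)\sqrt\lambda-2\sqrt{\log s}$ is selected.*

In the two corollaries, (A1) and (A3) hold and $r$ is fixed close enough to $1$.

**Corollary 3.3.1 (Re-entrant transition).** *Let $\lambda=\log n$, let $s\ge1$ be fixed, and let $|\beta_j^*|\asymp\sqrt n$ on $S$, which means fixed coefficients in the original units. With probability tending to one, the output is as follows.*

| Number of covariates | Output of Algorithm 1 |
|---|---|
| $\alpha<1/2$ | $\widehat S=S$ |
| $1/2<\alpha<1$ | $S$ and polynomially many false variables |
| $\alpha=1$, $\gamma_0<\gamma_*$, $\gamma_0\ne1$ | $S$ and polynomially many false variables |
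| $\alpha=1$, $\gamma_0>\gamma_*$ | $\widehat S=S$ |
| $1<\alpha<2$ | $\widehat S=S$ |
| $\alpha\ge2$ | $\widehat S=\emptyset$ |

*In contrast, for every $\alpha>1/2$, the probability that $S$ minimizes BIC tends to zero.*

**Corollary 3.3.2 (Optimal calibration).** *Let $s=n^{o(1)}$, $\delta>0$ and $\lambda=2(1+\delta)\log d/\tau(\gamma)^2$. Then $\mathbb P(\widehat S=S)\to1$ provided that*
$$\min_{j\in S}|\beta_j^*|\ge(1+\delta)\,\frac{\vartheta(\gamma)}{\tau(\gamma)}\sqrt{2\log d}.$$
*The ratio $\vartheta/\tau$ tends to $1$ if $\alpha\neq1$, and it is always below $1.12$. No procedure is uniformly consistent at signal level $(1-\delta)\sqrt{2\log d}$ with $\delta<1$, even for $s=1$.*

For $d\gg n$, this penalty is about $\frac{128}{27}\frac nd\log d$. It tends to zero, whereas exact subset selection needs a penalty larger than that of BIC.

### 3.3 Arbitrary designs

The protection against false selections does not rely on Gaussian covariates. Under the global null it holds for every design, with a cruder constant.

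**Proposition 3.4.** *Let $X$ be any fixed matrix with columns of norm at most $1$, and let $m_X=\max\{1,\lambda_{\min}(XX^\top)\}$. If $\beta^*=0$ and $r\ge1/2$, then*
$$\mathbb P(\widehat S\ne\emptyset)\le2dT\exp(-\lambda m_X/250).$$

## 4 Decoupling of the iterates

In this section (A1)–(A3) hold and $r\ge1/2$. We write "w.h.p." for "with probability tending to one". Constants $c,C$ do not depend on $n$. Terms $o(\cdot)$ are bounded by deterministic sequences, uniformly in all indices. A subscript $k$ means evaluation at $a_k$.

Fix $\delta\in(0,1/4)$ so small that there is a number $\mu$ with
$$\max\{\omega,\ \alpha(1-(1-2\delta)^2\Lambda)\}<\mu<\min(1/2,\alpha),$$
and put $M=n^\mu$. A set $U$ is *admissible* if $S\subseteq U\subseteq\{1,\dots,d\}$ and $|U|\le M$.

**Scales.** With $\varepsilon=\sqrt{\lambda/a}$, the barrier in the units of $\beta$ is
$$E=H(\rho)\sqrt{\lambda/\kappa}=\varepsilon H(\rho)/\sqrt\rho\ \in\ [\varepsilon/(4q),\ \varepsilon/q], \tag{8}$$
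where the bounds follow from $\rho+1/4\le\sqrt\rho H(\rho)\le\rho+1$. Put $\sigma_k^2=1/(1-\gamma q_k^2)$. By (7), $E_k\ge\vartheta\sqrt\lambda$ and $E_k\ge\sigma_k\tau\sqrt\lambda$. Errors will be measured with
$$b_k=\max(\Gamma\varepsilon_k,\sqrt{\Gamma\lambda}),\qquad \nu_k=\Gamma\varepsilon_k/b_k=\min(1,\sqrt{\Gamma/a_k}).$$
Both sequences are non-increasing and at most halve at each step. By (6), (8), Lemma 3.2 and (A2),
$$\nu_k/3\le q_kb_k/\varepsilon_k\le\nu_k,\qquad E_k\ge b_k/4,\qquad b_k\ge\sqrt{\Gamma\lambda}\ge c\sqrt{\log n}. \tag{9}$$

**Ridge statistics.** For admissible $U$, write $Y=X_{U^c}$ and $Q_U(a)=(aI+YY^\top)^{-1}$. Call $U$ *regular* if $Y$ has full rank, singular values in $[c\sqrt\Gamma,C\sqrt\Gamma]$, and columns of norm at most $2$. Let $a_*$ attain $\tau$ in (7). A subscript $*$ means evaluation at $a_*$.

**Lemma 4.1.** *If $U$ is regular, $D$ is diagonal with entries in $[1,25]$, and $Q=(aI+YDY^\top)^{-1}$, then*
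$$\|Q\|\le C\rho,\qquad\|QY\|\le Cq\sqrt\Gamma,\qquad\max_{i\notin U}\|Qx_i\|\le Cq. \tag{10}$$
*W.h.p., every admissible $U$ is regular, the singular values of $X_U$ lie in $[1/2,2]$, and for all $j\in U$ and $a,a'\in\{a_1,\dots,a_T,a_*\}$,*
$$\frac{x_j^\top Q_U(a)x_j}{\rho}=1+o(1),\qquad \frac{\eta^\top Q_U(a)Q_U(a')\eta}{n\rho\rho'}=\frac1{1-\gamma qq'}+o(1),$$
$$\|Y^\top Q_U(a)x_j\|_4\le Cq\,(\Gamma/n)^{1/4}.$$

Define the debiased ridge noise $\xi_j(a)=x_j^\top Q_{S\cup\{j\}}(a)\eta/\rho(a)$, and $\xi_j^k=\xi_j(a_k)$.

**Lemma 4.2.** *The following statements hold w.h.p.*

*(a) For all $j,k$, $|\xi_j^k|\le C_0\sqrt{\Gamma\lambda}$, where $C_0\geq1$ depends only on $\alpha,\gamma_0,\Lambda$. For $j\in S$, $|\xi_j^k|\le\sigma_k\{\sqrt{2\log s}+o(\sqrt{\log n})\}$.*

*(b) The set $U_0=\{j\notin S:|\xi_j^k|>(1-2\delta)E_k\text{ for some }k\}$ is empty if $(1-2\delta)^2\Lambda>1$. Otherwise $|U_0|\le d^{1-(1-2\delta)^2\Lambda+o(1)}$.*

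*(c) If $(1+3\delta)^2\Lambda<1$, at least $d^{1-(1+3\delta)^2\Lambda-o(1)}$ indices $j\notin S$ satisfy $\xi_j^k\ge(1+2\delta)H(\rho_*)\sqrt{\lambda/\kappa_k}$ for all $k$ with $a_k\ge a_*$.*

**A truncated iteration.** Coordinates near the barrier make (3) sensitive to perturbations. We therefore set them aside and stabilize the others. Let $[x]_R$ be the projection of $x$ on $[-R,R]$, and let $p=1/w$. With $A=(2000C_0)^2$, put $R_k=1$ if $A^{-1}\le a_k/\Gamma\le A$, and $R_k=1/20$ otherwise. Only a bounded number of steps have $R_k=1$. Define, coordinatewise,
$$N_k(v,g)=\big(p(\theta_k[v]_{R_k})-1\big)\,[g]_{R_k}.$$
Given $U$ and responses $f=(f^1,\dots,f^T)$ in $\mathbb R^n$, start from $u^0=0$ and solve
$$a_k\zeta^k+Yu^k=f^k/\varepsilon_k,\qquad g^k=Y^\top\zeta^k,\qquad u^k=g^k+N_k(u^{k-1},g^k). \tag{11}$$
Since $N_k$ is non-decreasing in $g$, these equations say that $\zeta^k$ minimizes a strongly convex function. The solution thus exists and is unique, and it is odd in $f$. If no projection is active, $\varepsilon_ku^k$ follows (3) with design $Y$ and response $f^k$, and the residual is $a_k\varepsilon_k\zeta^k$. We put $Z_U^k(f)=\varepsilon_k\zeta^k/\rho_k$.

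**Lemma 4.3 (Stability).** *Let $U$ be regular, and suppose $\|f^l-\tilde f^l\|\le Kb_l$ for $l\le k$. The differences between the two solutions of (11) satisfy*
$$\|\Delta u^k\|+\|\Delta g^k\|\le CK\sqrt\Gamma\,\nu_k,\qquad\|\Delta Z_U^k\|\le CKb_k,\qquad\|\Delta g^k\|_\infty\le CK.$$

The next result is uniform over the trajectories of the coordinates in $U$. It therefore applies however sensitively those trajectories depend on the data.

**Proposition 4.4.** *Fix $C_1>0$ and put $c_1=(1/2-\mu)/2$. The following holds w.h.p., for all admissible $U$, all $j\in U$ and all $k\le T$. Let $v^1,\dots,v^k\in[-n^{C_1},n^{C_1}]^U$ satisfy $\|v^l\|_\infty\le n^{1/8}b_l$ for $l<k$. Put $K_i=\max_{l\le k}|v_i^l|/b_l$ and $K=\max_iK_i$. Then*
$$\big|x_j^\top Z_U^k(\eta-X_Uv)-\xi_j^k+v_j^k\big|\le b_k\big\{o(1)(1+K_j)+n^{-c_1}K\big\}. \tag{12}$$

**Theorem 4.5 (Decoupling).** *Let $r>r_0(\delta)$, as in Lemma 3.1. W.h.p., the iterates of Algorithm 1 satisfy, for all $j\le d$ and $k\le T$,*
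$$\beta_j^k\Big(1+\frac{w(\beta_j^{k-1}/\varepsilon_k)}{\rho_k}\Big)=\beta_j^*+\xi_j^k+o\big(b_k+|\beta_j^*|\big). \tag{13}$$

## 5 Discussion

For independent Gaussian covariates, these results answer the question of Kioye et al. (2024). Selection takes place when $\varepsilon\asymp\sqrt{\lambda/\Gamma}$, and the rest of the telescoping preserves it. When $d\ll n$, the threshold is that of BIC, in line with the simulations of McInerney (2026). When $d\gtrsim n$, the procedure is a different selector, and its penalty should be calibrated through $\tau(d/n)$.

The analysis has limits. The sharp constants are asymptotic, and they require known noise variance and slow telescoping. The inner solver takes a fixed number of reweighted ridge steps, whereas existing implementations use Newton-type steps until convergence. We do not treat asymptotically square designs, the boundary $\Lambda=1$, or penalties too small for (A2). Nothing is claimed for the variational objective of the Poisson log-normal model. Finding the analogue of $\gamma_*$ for count responses and for correlated covariates is a natural next step.

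## A Proofs and mathematical details

We use four standard facts.

- **(T1)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$ (Boucheron et al., 2013).
- **(T2)** For $N\ge m$, the singular values of a standard Gaussian $N\times m$ matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(T3)** If $z\sim N(0,I_n)$, $\|B\|\le C$ and $t\le1$, then $\mathbb P(|z^\top Bz-\operatorname{tr}B|>nt)\le2e^{-cnt^2}$ (Rudelson and Vershynin, 2013).
- **(T4)** If $d/n\to\gamma_0$, the spectral distribution of $XX^\top$ converges weakly in probability to the law $\pi$ whose transform $\rho(a)=\int(a+t)^{-1}\pi(dt)$ solves $1/\rho=a+\gamma_0/(1+\rho)$ (Marchenko and Pastur, 1967). With $\gamma$ in place of $\gamma_0$, this equation is (5).

### Proof of Lemma 3.1

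The derivative $(uw(u))'=(1-3u^2)/(1+u^2)^3$ decreases from $1$ to $-1/4$ on $[0,1]$. Hence $\Psi_\rho$ has a unique maximizer $\bar u(\rho)\in(1/\sqrt3,1]$ on $[0,1]$, and $\bar u(\rho)=1$ for $\rho\ge1/4$.

*(a)* As a function of $\log\rho$, $\bar u$ is continuous, monotone and bounded, so it is uniformly continuous. Put $\bar u_k=\bar u(\rho_k)$. For $r$ close to $1$, we thus have $w(\theta_k\bar u_{k-1})\ge(1-\delta)w(\bar u_k)$. If $u_{k-1}\le\bar u_{k-1}$, or if $k=1$, then
$$u_k\le\frac{(1-\delta)\,\bar u_k\,(\rho_k+w(\bar u_k))}{\rho_k+(1-\delta)w(\bar u_k)}\le\bar u_k.$$

*(b) Crossing.* Put $t=(1+\delta)^{1/4}$ and $I=\{k:\rho_*/t^2\le\rho_k\le\rho_*\}$. Since $\rho_k\ge r^2\rho_{k-1}$, the size of $I$ tends to infinity as $r\to1$, uniformly in the other parameters. For $k\in I$ and $u\le t$,
$$\Psi_{\rho_k}(u)\le t\,\Psi_{\rho_*}(u)\le t^2\,\Psi_{\rho_*}(u/t)\le t^2H(\rho_*).$$
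With $v=\min(u_{k-1},t)$, it follows that
$$u_k\ge \frac{t^4H(\rho_*)\sqrt{\rho_k}}{\rho_k+w(v)}\ge t^2v.$$
At the first index of $I$, we have $u_k\ge r\sqrt{\rho_*}H(\rho_*)/(\rho_*+1)\ge1/10$. Write $\ell_k=\sqrt{\rho_*/\rho_k}$. For $r$ close to $1$, we conclude that $u_k\ge t\ge\ell_k$ at the last index of $I$.

*Retention.* Since $u^2w(u)\le1/4$,
$$\Psi_{\rho_k}(\ell_k)=\sqrt{\rho_*}+\frac{\ell_k^2w(\ell_k)}{\sqrt{\rho_*}}\le\Psi_{\rho_*}(1)\le H(\rho_*).$$
If $u_{k-1}\ge\ell_{k-1}$, then $\theta_ku_{k-1}\ge\ell_k$, and so $u_k\ge H(\rho_*)\sqrt{\rho_k}/(\rho_k+w(\ell_k))\ge\ell_k$. Induction finishes the proof. ∎

### Proof of Lemma 3.2

We have $H(\rho)\ge\Psi_\rho(1)=\sqrt\rho+1/(4\sqrt\rho)\ge1$. The first inequality is an equality for $\rho\ge1/4$, that is, for $q\ge1/5$. So $H$ is strictly increasing there.

The factor $1/(1-\gamma q)$ increases with $q$. The factor $m(q)=(1-\gamma q^2)/(1-\gamma q)$ exceeds $1$, and its derivative has the sign of $1-2q+\gamma q^2$. This is non-negative if $q\le1/2$ or $\gamma\ge1$. If $\gamma<1$ and $q>1/2$, then $H^2m\ge25/16>6/5\ge m(1/5)$. Both minima can therefore be restricted to $q\le1/5$. There $\gamma q^2\le1/5$, which gives $\frac45\vartheta^2\le\tau^2\le\vartheta^2$.

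By (6) and (8), $H^2/\kappa\asymp(a+\Gamma)^2/a$. Hence the minima are attained, are of order $\Gamma$, and occur with $a/\Gamma$ in a fixed compact subset of $(0,\infty)$. Continuity in $\gamma$ and the inequality $\tau>1$ follow. As $\gamma$ increases, $m(q)$ increases strictly and the range of $q$ shrinks, so $\tau$ is strictly increasing.

As $\gamma\to0$, $\vartheta^2\le1/(1-\gamma/5)\to1$. As $\gamma\to\infty$, both $q$ and $\gamma q^2$ tend to zero uniformly, and $\sqrt\rho H(\rho)\to\max_u uw(u)=3\sqrt3/16$. Both minima are then equivalent to $\frac{27}{256}\min_q\{q(1-\gamma q)\}^{-1}=27\gamma/64$. ∎

### Proof of Lemma 4.1

By (A1), $\gamma$ stays away from $1$. The singular values of $YD^{1/2}$ are of order $\sqrt\Gamma$, so $\|QY\|\le C\sqrt\Gamma/(a+\Gamma)\le Cq\sqrt\Gamma$. If $\gamma<1$, then $\|Q\|\le1/a\le\rho/(1-\gamma)$ and $\|Qx_i\|\le\|QY\|\le Cq$. If $\gamma>1$, then $\|Q\|\le1/(a+c\Gamma)\le Cq$. This proves (10).

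There are at most $\exp(CM\log n)=\exp(o(\sqrt n))$ admissible sets. Fact (T2) with $t=n^{3/8}$ and a union bound give regularity and the bounds on $X_U$.

We next show that, uniformly,
$$\frac{\operatorname{tr}Q_U(a)}{n\rho}=1+o(1),\qquad\frac{\operatorname{tr}Q_U(a)Q_U(a')}{n\rho\rho'}=\frac1{1-\gamma qq'}+o(1). \tag{14}$$

- If $\alpha<1$, then $0\preceq aQ_U\preceq I$, with equality to $I$ on a subspace of dimension at least $n-d$. Also $a\rho\to1$ and $\gamma qq'\to0$.
- If $\alpha>1$, all eigenvalues of $YY^\top$ are $\gamma(1+o(1))$. Also $\rho(a+\gamma)\to1$ and $\gamma qq'\to0$.
- If $\alpha=1$, the functions $t\mapsto1/\{\rho(a)(a+t)\}$ are uniformly bounded and equicontinuous on the set carrying the spectra. That set is $\{0\}\cup[c,C]$ if $\gamma_0<1$, and $[c,C]$ if $\gamma_0>1$. By interlacing, deleting at most $M$ columns does not affect (T4). This gives the first formula. The second follows from
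$$\int\frac{\pi(dt)}{(a+t)(a'+t)}=\frac{\rho-\rho'}{a'-a}=\frac{\rho\rho'}{1-\gamma qq'},$$
which uses $a=1/\rho-\gamma/(1+\rho)$ and extends to $a=a'$ by continuity.

For $j\in U$, the vectors $x_j$ and $\eta$ are independent of $Y$. Fact (T3) with $t=n^{-1/8}$ turns (14) into the two statements on quadratic forms.

Finally, condition on a regular $Y$. By (10), $\mathbb E\|Y^\top Q_Ux_j\|_4^4\le Cdq^4/n^2\le Cq^4\Gamma/n$. Since $\|z\|_4^2\le\|z\|_2\|z\|_\infty$, this norm is a $Cq\Gamma^{1/4}n^{-1/2}$-Lipschitz function of $\sqrt n\,x_j$. By (T1), it exceeds $Cq(\Gamma/n)^{1/4}$ with probability at most $2e^{-\sqrt n/2}$. A union bound concludes. ∎

### Proof of Lemma 4.2

Condition on $\eta$ and on all columns except $x_j$. On the event that the estimate for $\eta$ in Lemma 4.1 holds for $U=S\cup\{j\}$, the variables $\xi_j(a)$ are centered Gaussian with covariance $1/(1-\gamma qq')+o(1)$. This covariance is bounded, because $\gamma qq'\le\min(\gamma,1/\gamma)$. These events hold for all $j$ w.h.p., and the first-moment bounds below are taken on them.

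Part (a) follows from a union bound, $T=O(\log n)$ and (9). Part (b) follows from Markov's inequality and $E_k^2/\sigma_k^2\ge\tau^2\lambda$.

*(c) Many indices are large at $a_*$.* Let $J=\{j\notin S:\xi_j(a_*)\ge(1+3\delta)E_*\}$ and $z=X_{S^c}^\top Q_S(a_*)\eta/q_*$. The Sherman–Morrison formula and Lemma 4.1 give $z_j=(1+o(1))\xi_j(a_*)$. Replacing $X_{S^c}$ by $X_{S^c}O$, with $O$ orthogonal, shows that $z$ is spherically symmetric.

Given $X$, $\|z\|^2$ is a sum of independent $\chi_1^2$ variables with weights $t_i/\{q_*^2(a_*+t_i)^2\}$, where $t_i$ are the nonzero eigenvalues of $X_{S^c}X_{S^c}^\top$. The weights are of a common order, and their sum is $(1+o(1))d\sigma_*^2$. For $\alpha\ne1$ this follows from $t_i\sim\Gamma$ and $q_*(a_*+\Gamma)\to1$. For $\alpha=1$, (14) gives the sum as
$$n\rho_*q_*^{-2}(1-\kappa_*\sigma_*^2)+o(n)=d\sigma_*^2+o(n).$$
Thus $z$ can be represented as $(1+o_P(1))\sigma_*$ times a standard Gaussian vector. Since $E_*=\sigma_*\tau\sqrt\lambda$, binomial concentration gives $|J|\ge d^{1-(1+3\delta)^2\Lambda-o(1)}$ w.h.p.

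*Most of them stay large.* For $a_k\ge a_*$, Gaussian regression gives
$$\xi_j^k=(\varrho_k+o(1))\,\xi_j(a_*)+\xi'_{jk},\qquad \varrho_k=\frac{1-\gamma q_*^2}{1-\gamma q_*q_k}\ge\frac45.$$
Here $\xi'_{jk}$ is conditionally centered Gaussian, independent of $\xi_j(a_*)$, with bounded variance. Because $q_*<1/2$, the function $x\mapsto\sqrt{1-\gamma x}/(1-\gamma q_*x)$ decreases on $[0,q_*]$. Hence $\varrho_k\ge\sqrt{\kappa_*/\kappa_k}$. If $j\in J$ and $\xi'_{jk}\ge-\delta E_*/2$, then
$$\xi_j^k\ge(1+2\delta)\varrho_kE_*\ge(1+2\delta)H(\rho_*)\sqrt{\lambda/\kappa_k}.$$
The expected number of $j\in J$ with $\xi'_{jk}<-\delta E_*/2$ for some $k$ is at most $d^{1-(1+3\delta)^2\Lambda-c\delta^2\Lambda+o(1)}$. This is negligible compared with $|J|$. ∎

### Proof of Lemma 4.3

Write $R=R_k$. We have $\Delta u^k=D\Delta g^k+h$, where $D$ is diagonal with entries in $[1,(1+4R^2)^2]$, and
$$h=N_k(u^{k-1},\tilde g^k)-N_k(\tilde u^{k-1},\tilde g^k),\qquad\|h\|\le16R^2(1+4R^2)\|\Delta u^{k-1}\|.$$
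With $Q=(a_kI+YDY^\top)^{-1}$, equation (11) gives
$$\Delta\zeta^k=Q\big(\Delta f^k/\varepsilon_k-Yh\big),\qquad\Delta u^k=(I-DY^\top QY)h+DY^\top Q\,\Delta f^k/\varepsilon_k. \tag{15}$$
The matrix $I-DY^\top QY$ equals $D^{1/2}BD^{-1/2}$ with $0\preceq B\preceq I$, so its norm is at most $1+4R^2$. By (9) and (10),
$$\|\Delta u^k\|\le16R^2(1+4R^2)^2\,\|\Delta u^{k-1}\|+CK\sqrt\Gamma\,\nu_k.$$
The coefficient is below $0.041$, except at a bounded number of steps where it is $400$. Since $\nu_{k-1}\le2\nu_k$, iteration bounds $\|\Delta u^k\|$ by $CK\sqrt\Gamma\nu_k$. The same bound follows for $\|h\|$ and $\|\Delta g^k\|$. The first identity in (15) then gives
$$\|\Delta Z_U^k\|\le CKb_k+CK\Gamma\varepsilon_k\le CKb_k,\qquad|\Delta g_i^k|\le CKq_kb_k/\varepsilon_k+CKq_k\Gamma\le CK.\qquad∎$$

### Proof of Proposition 4.4

We work on the event of Lemma 4.1, intersected with $\{\|\eta\|\le2\sqrt n\}$. With $N^k=u^k-g^k$, equation (11) reads
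$$Z_U^k(f)=Q_U(a_k)\big(f^k-\varepsilon_kYN^k\big)/\rho_k. \tag{16}$$

*Step 1: runs on pure noise.* Consider (11) for the set $S_j=S\cup\{j\}$ with $f^k\equiv\eta$, and condition on $X$. Each $g_i^k$ is odd in $\eta$, so it has mean zero. By Lemma 4.3 and (9), it is $C/\sqrt{\log n}$-Lipschitz in $\eta$.

We have $|u_i^k|\le25|g_i^k|$ and $|N_i^k|\le C|g_i^{k-1}|^2|g_i^k|$, with $N^1=0$. Fact (T1) therefore gives $\mathbb E\|N^k\|^2\le Cd/\log^3n$. Moreover, $\|N^k\|$ is $C\sqrt{\Gamma/\log n}$-Lipschitz. By (T1) again, w.h.p., for all $j$ and $k$,
$$\|u^k\|_\infty\le C,\qquad\|N^k\|^2\le C\,\Gamma n/\log^3n. \tag{17}$$
By (10), (16) and (17), the vector $Z_{S_j}^k(\eta)-Q_{S_j}(a_k)\eta/\rho_k$ has norm at most $Cb_k\sqrt n/\log^{3/2}n$. It is independent of $x_j$. Hence, w.h.p., for all $j$ and $k$,
$$|x_j^\top Z_{S_j}^k(\eta)-\xi_j^k|\le Cb_k/\log n. \tag{18}$$

*Step 2: effect of the other coordinates of $U$.* Let $v'$ be $v$ with coordinate $j$ set to zero, and let
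$$V=Z_U^k(\eta-X_Uv')-Z_{S_j}^k(\eta).$$
Restricted to $U^c$, the run of Step 1 solves (11) for $U$ with responses $\eta-\varepsilon_l\sum_{i\in U\setminus S_j}x_iu_i^l$. Lemma 4.3, (17) and $\varepsilon_l\le b_l$ then give $\|V\|\le C\sqrt M(1+K)b_k$.

For fixed $(U,j,k,v)$, the vector $V$ is independent of $x_j$. When $v$ ranges over a grid of mesh $1/n$, there are at most $\exp(CM\log^2n)$ such quadruples. So w.h.p. they all satisfy $|x_j^\top V|\le C\sqrt{M/n}\,(\log n)\|V\|$. By Lemma 4.3, rounding $v$ to the grid changes $V$ by at most $C\sqrt Mb_k/n$. Therefore, for all $v$ and large $n$,
$$|x_j^\top V|\le C\frac{M\log n}{\sqrt n}(1+K)b_k\le n^{-c_1}(1+K)b_k. \tag{19}$$

*Step 3: effect of coordinate $j$.* Compare the runs for $U$ with responses $\eta-X_Uv$ and $\eta-X_Uv'$. By (16),
$$x_j^\top\Delta Z_U^k=-v_j^k\,\frac{x_j^\top Q_Ux_j}{\rho_k}-\frac{\varepsilon_k}{\rho_k}\,x_j^\top Q_UY\Delta N^k.$$
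The first term is $-(1+o(1))v_j^k$. For the second, put $m_i=\min(1,|u_i^{k-1}|+|\tilde u_i^{k-1}|)$. The definition of $N_k$ gives
$$|\Delta N_i^k|\le Cm_i\big(|\Delta u_i^{k-1}|+|\Delta g_i^k|\big).$$
For $l<k$, both responses have norm at most $2\sqrt n+2\sqrt Mn^{1/8}b_l\le C\sqrt{n/\log n}\;b_l$. Comparing with the zero response in Lemma 4.3 gives $\|m\|_4^4\le\|m\|_2^2\le C\Gamma n/\log n$. The same lemma gives $\|\Delta u^{k-1}\|+\|\Delta g^k\|\le CK_j\sqrt\Gamma$. By Hölder's inequality with exponents $(4,4,2)$ and Lemma 4.1, the second term is at most
$$C\,\frac{\varepsilon_kq_k}{\rho_k}\Big(\frac\Gamma n\Big)^{1/4}\Big(\frac{\Gamma n}{\log n}\Big)^{1/4}K_j\sqrt\Gamma\ \le\ \frac{CK_jb_k}{\log^{1/4}n}.$$
Adding (18) and (19) proves (12). ∎

### Proof of Theorem 4.5

Let $U=S\cup U_0$. By Lemma 4.2(b) and the choice of $\mu$, $|U|\le M-1$ w.h.p. The rest of the argument is deterministic on the events above.

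Consider the *hybrid iteration*. This is (11) on all $d$ columns, with response $y$, and with the projections removed for the coordinates in $U$. Write $\beta^k=\varepsilon_ku^k$, $v^k=\beta^k-\beta^*$ and $w_j^k=w(\theta_ku_j^{k-1})$. We prove the expansion for this iteration, and then show that it coincides with Algorithm 1.

*Step 1: the scalar relation.* Since $u_i^kg_i^k\ge0$, taking the inner product of (11) with $\zeta^k$ gives $\|\zeta^k\|\le\|y\|/(a_k\varepsilon_k)$. Outside $U$ we have $|u_i^k|\le25|g_i^k|$, and $X_U$ is well conditioned. By (A3), it follows that $\|v^k\|_\infty\le n^{C_1}$ for a fixed $C_1$.

Put $K_j^k=\max_{l\le k}|v_j^l|/b_l$ and $K^k=\max_{j\le d}K_j^k$, with $K^0=0$. For any $j$, the set $U'=U\cup\{j\}$ is admissible, and $\varepsilon_k\zeta^k/\rho_k=Z_{U'}^k(\eta-X_{U'}v_{U'})$. If $K^{k-1}\le n^{1/8}$, Proposition 4.4 therefore gives
$$\beta_j^k+\frac{\varepsilon_kg_j^k}{\rho_k}=\beta_j^*+\xi_j^k+e_j^k,\qquad|e_j^k|\le b_k\big\{o(1)(1+K_j^k)+n^{-c_1}K^k\big\}. \tag{20}$$
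The numbers $u_j^k$ and $g_j^k$ have the same sign, and $|g_j^k|\ge w_j^k|u_j^k|$. Hence
$$|u_j^k|\,\frac{\rho_k+w_j^k}{\sqrt{\rho_k}}\le|\beta_j^*+\xi_j^k+e_j^k|\sqrt{\kappa_k/\lambda}. \tag{21}$$
Equality holds when no projection acts on coordinate $j$, in particular for $j\in U$.

*Step 2: control of the errors.* Let $c_2=\min(c_1/2,1/8)$. We show by induction that $K^k\le n^{c_2}$.

Assume this at step $k-1$. For $l<k$, (20) and Lemma 4.2(a) give $|v_j^l|\le2|\beta_j^*|+C_0b_l+|e_j^l|$. Since $b_l$ is non-increasing, this implies $K_j^l\le C(1+|\beta_j^*|/b_l)$. Consequently
$$e_j^l=o\big(b_l+|\beta_j^*|\big)\qquad(l<k). \tag{22}$$
At step $k$, (20) gives
$$|v_j^k|\le C_0b_k+|e_j^k|+G_j,\qquad G_j=|\beta_j^*|\,\frac{w_j^k}{\rho_k+w_j^k}.$$
It is enough to prove that $G_j\le n^{c_2/2}b_k$. Indeed, this yields $K^k\le\max\{K^{k-1},\,C+n^{c_2/2}+o(1)K^k\}$, and hence $K^k\le n^{c_2}$.

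The bound is clear unless $B=|\beta_j^*|>n^{c_2/2}b_k$. In that case, put $K_0=\max(48,4C_0)$ and let $l_0$ be the first step with $B\ge K_0b_l$. Since $B\le\varepsilon_1\le b_1$, we have $l_0>1$ and $b_{l_0}<b_{l_0-1}$. This forces $\nu_{l_0-1}=1$, so $\nu_{l_0}\ge1/2$. Also $k-l_0\ge c\log n$, because $b_l$ at most halves at each step.

For $l_0\le l<k$, (22) gives $|\beta_j^*+\xi_j^l+e_j^l|\ge B/2$. Write $u_l=|u_j^l|$. Equality in (21), the bound $w_j^l\le\min(1,u_{l-1}^{-4})$ and (9) give
$$u_{l_0}\ge K_0/12,\qquad u_l\ge\min\Big\{\frac B{4\varepsilon_l},\ \frac{K_0}{12}\,\nu_l\,u_{l-1}^4\Big\}.$$
Note that $\nu_lB/(4\varepsilon_l)\ge K_0/4$. By induction on $l$, we obtain $\nu_lu_l\ge2$ and, for $l>l_0$,
$$u_l\ge\min\{B/(4\varepsilon_l),\ 4u_{l-1}^3\}.$$
The ratio $B/\varepsilon_l$ is at most polynomial in $n$, and it at most doubles at each step. So $u_l\ge B/(4\varepsilon_l)$ after $O(\log\log n)$ steps, and this persists. In particular $|\beta_j^{k-1}|\ge B/4$. By (9),
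$$G_j\le\frac B{q_k}\Big(\frac{4\varepsilon_k}B\Big)^4\le256\Big(\frac{\varepsilon_k}{b_k}\Big)^3\frac{\varepsilon_k}{q_k}\le768\,b_k.$$
This completes the induction, and (22) holds for all $l\le T$.

*Step 3: no projection is active.* Let $j\notin U$. By the definition of $U_0$, (9) and (22), we have $|\xi_j^k+e_j^k|\le(1-\delta)E_k$. Then (21) and Lemma 3.1(a) give $|g_j^k|\le|u_j^k|\le1$ for all $k$. This settles the steps with $R_k=1$.

It also gives $w_j^k\ge1/25$. Hence (21), (6) and Lemma 4.2(a) yield
$$|u_j^k|\le\frac{25q_k}{\varepsilon_k}\,|\xi_j^k+e_j^k|\le25C_0\frac{\sqrt{\Gamma a_k}}{a_k+\Gamma}+o(1).$$
If $R_k=1/20$, the right side is at most $50C_0/\sqrt A+o(1)<1/20$ at both steps $k-1$ and $k$. So no projection is ever active. The hybrid iteration therefore satisfies (3), and (20) with (22) is (13). ∎

### Proof of Theorem 3.3

Take $\delta$ small in terms of $\delta_0$, $\alpha$ and $\Lambda$. By Theorem 4.5, Lemma 3.1 applies to $u_k=|\beta_j^k|/\varepsilon_k$ with
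$$h_k=\big|\beta_j^*+\xi_j^k+o(b_k+|\beta_j^*|)\big|\sqrt{\kappa_k/\lambda}.$$
Step 3 above shows that $\widehat S\setminus S\subseteq U_0$. With Lemma 4.2(b), this proves (i) and the upper bound in (ii).

Now let $a_*$ be either minimizer in (7). Since $a_*\asymp\Gamma$, (A3) gives $2\rho_T<\rho_*<\rho_1$ for large $n$, and (6) gives $\kappa_*\ge c$. For $a_k\ge a_*$, it follows that
$$b_k\le C\sqrt{\Gamma\lambda}\le CH(\rho_*)\sqrt{\lambda/\kappa_k}.$$
With the minimizer for $\tau$, every index in Lemma 4.2(c) thus has $h_k\ge(1+\delta)H(\rho_*)$ for $a_k\ge a_*$. It is selected by Lemma 3.1(b). This proves the lower bound in (ii).

For (iii), use the minimizer for $\vartheta$. When $a_k\ge a_*$, we have $\sigma_k^2\le5/4$, so $|\xi_j^k|\le2\sqrt{\log s}+o(\sqrt{\log n})$ on $S$. Since $\kappa_k\ge\kappa_*$, we get $h_k\ge(1+\delta)\vartheta\sqrt{\kappa_*}=(1+\delta)H(\rho_*)$. Lemma 3.1(b) applies again.

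For (iv), use $E_k\ge\vartheta\sqrt\lambda$, $E_k\ge\sigma_k\tau\sqrt\lambda$ and $\vartheta\le\frac{\sqrt5}2\tau$. For all $k$,
$$\frac{h_k}{H(\rho_k)}\le\frac{|\beta_j^*|+2\sqrt{\log s}}{\vartheta\sqrt\lambda}+o(1)\le1-\delta.$$
Lemma 3.1(a) shows that $j\notin\widehat S$. ∎

### Proof of Corollary 3.3.1

By Lemma 3.2, $\Lambda=1/(2\alpha)$ if $\alpha<1$, $\Lambda=\tau(\gamma_0)^2/2>1/2$ if $\alpha=1$, and $\Lambda=\infty$ if $\alpha>1$. So (A2) holds. Moreover, $\vartheta\sqrt\lambda\asymp\sqrt{\Gamma\log n}$ is negligible compared with $\sqrt n$ if $\alpha<2$, and much larger if $\alpha\ge2$. The table follows from Theorem 3.3.

Let $e$ be the least squares residual of the model $S$. Adding a variable $j\notin S$ lowers the residual sum of squares by at least $(x_j^\top e)^2/\|x_j\|^2$. Given $X_S$ and $\eta$, the variables $x_j^\top e$ are independent $N(0,\|e\|^2/n)$. The largest of these lower bounds is therefore $(2+o_P(1))\log d$, which exceeds $\log n$ when $\alpha>1/2$. ∎

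### Proof of Corollary 3.3.2

Here $\Lambda=1+\delta$, and the signals are at least $\sqrt{1+\delta}\,\vartheta\sqrt\lambda$. Since $\log s=o(\log n)$, parts (i) and (iii) of Theorem 3.3 give $\widehat S=S$ w.h.p. The statements on $\vartheta/\tau$ follow from Lemma 3.2.

For the lower bound, place a single coefficient $b=(1-\delta)\sqrt{2\log d}$ at a uniformly chosen index. Given $X$, the mutual information between this index and $y$ is on average at most $b^2/2$. By Fano's inequality, every procedure errs with probability at least $1-(1-\delta)^2-o(1)$. ∎

### Proof of Proposition 3.4

Run (11) with $Y=X$, $f^k\equiv\eta$ and $R_k\equiv1/20$, and compare two values of $\eta$ through (15). For every design, $\|D^{1/2}X^\top Q\|\le1/(2\sqrt{a_k})$. Since $\varepsilon_k\sqrt{a_k}=\sqrt\lambda$,
$$\|\Delta u^k\|\le0.041\|\Delta u^{k-1}\|+0.505\|\Delta\eta\|/\sqrt\lambda.$$
It follows that $\|h\|\le0.022\|\Delta\eta\|/\sqrt\lambda$. As $\|X^\top QX\|\le1$, we get $\|\Delta g^k\|\le0.53\|\Delta\eta\|/\sqrt\lambda$.

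If $m=\lambda_{\min}(XX^\top)>0$, then also $\|Q\|\le1/(2\sqrt{a_km})$ and $\|QX\|\le m^{-1/2}$. This gives $\|\Delta\zeta^k\|\le0.53\|\Delta\eta\|/\sqrt{\lambda m}$.

Each $g_j^k$ is thus an odd and $0.53/\sqrt{\lambda m_X}$-Lipschitz function of $\eta$. By (T1), all $|g_j^k|$ are at most $1/21$, except with probability at most $2dTe^{-\lambda m_X/250}$. On that event all $|u_j^k|$ are below $1/20$. No projection is then active, the run coincides with Algorithm 1, and $\widehat S=\emptyset$. ∎
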